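# The Worst-Case Cost of Stationary Sampling under Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for Bayesian ranking and selection is stationary if it chooses each measurement from the current posterior alone. We ask how many measurements such a policy needs in order to match, from every prior, the optimal policy with a known budget $N$. We consider nonsingular correlated normal priors and normal noise, in the worst case over the number $M$ of alternatives. To match all budgets $N\le H$, the best stationary policy needs $\log_2H+O(\log\log H)$ times as many measurements. For a policy that may count its own measurements, the factor tends to 4. We also characterize the guarantees that stationary policies can give for all large $N$. Finally, every stationary policy needs a factor $\Omega(\log M/\log\log M)$ in the worst case just to collect a fixed fraction of the optimal value of information. The lower bounds allow randomization and unlimited computation. The upper bounds are existence results.

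## A. Budget guarantees for stationary policies

Frazier et al. (2009) show that the knowledge-gradient (KG) policy for correlated normal beliefs is optimal for one measurement and in the limit of infinitely many, and they bound its suboptimality in between. Section A.2 of their online supplement notes that a policy which switches rules over time can also be optimal at both extremes, and presents stationarity as what sets KG apart. We determine how far guarantees at intermediate budgets can be improved if stationarity is kept.

There are three main results. First, matching the optimal policy at every budget up to $H$ costs a factor $\log_2H+O(\log\log H)$ in measurements, in the worst case over $M$ and the prior (Theorem 1). Without stationarity the limiting factor is 4 (Proposition A.7). Second, if $T(N)$ stationary measurements always match $N$ optimal ones, then $\sum_N1/T(N)\le1$, and for nondecreasing $T$ convergence of this series suffices for all large $N$ (Theorem 2). The myopic optimality of KG uses up the whole sum. Third, a nearly logarithmic loss remains if we ask for only a fixed fraction of the optimal value of information (Theorem 3). The lower bounds cover KG, Thompson sampling, lookahead of any fixed depth, and every other rule computed from the posterior.

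Earlier analyses concern particular rules. Frazier and Powell (2010) explain how non-concavity of the value of information can mislead one-step rules. Ryzhov (2016) and Li and Gao (2022) study the limiting and finite-time behavior of KG under independent beliefs, and Wang and Powell (2018) study it under submodularity assumptions. The closest negative result is that of Astudillo et al. (2021), who prove unbounded approximation ratios for two expected-improvement rules when measurements have unequal costs. Komiyama et al. (2025) treat an unknown budget under a frequentist criterion. We know of no earlier bound for this problem that separates all stationary policies from nonstationary ones by an unbounded factor.

Several combinatorial ideas below come from elsewhere. Doubling and the constant 4 belong to contract scheduling (Russell and Zilberstein 1991, Zilberstein et al. 2003). The inequality $\sum 1/T(N)\le1$ and the use of residue classes modulo powers of two are familiar from Kraft's inequality and pinwheel scheduling (Holte et al. 1989). Dyadic schedules with logarithmic overhead appear in Luby et al. (1993) and, for guarantees on every time interval, in Daniely et al. (2015). Our splitting argument is related to that of de Bruijn and Erdős (1949). The main work here is to show that normal ranking and selection forces such constraints on every stationary policy.

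### A.1. Benefits of interleaved measurement

There are $M$ alternatives with unknown values $\theta\sim\mathcal N(\mu,\Sigma)$. Measuring $x$ returns $\theta_x$ plus independent normal noise of known variance $\lambda_x>0$. *Unit noise* means that every $\lambda_x$ equals 1. The state space $\mathbb S$ consists of the pairs $s=(\mu,\Sigma)$ with $\Sigma$ positive definite. Let $\mathcal F^t$ be generated by the first $t$ decisions and observations, let $S^t=(\mu^t,\Sigma^t)$ be the posterior, and let $x^t$ be the next decision. Then

$$
(\Sigma^{t+1})^{-1}=(\Sigma^t)^{-1}+e_{x^t}e_{x^t}'/\lambda_{x^t}. \tag{A.1}
$$

A policy may randomize and may use the whole history, but it is not told when it will be stopped. It is *stationary* if the conditional law of $x^t$ given $\mathcal F^t$ is a fixed measurable function of $S^t$.

Let $V^\pi(s;N)=\mathbb E^\pi[\max_x\mu_x^N\mid S^0=s]$ and $V(s;N)=\sup_\pi V^\pi(s;N)$. With $U(s)=\mathbb E[\max_x\theta_x\mid S^0=s]$, define the expected opportunity costs

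$$
R^\pi(s;N)=U(s)-V^\pi(s;N),\qquad R(s;N)=U(s)-V(s;N),\qquad R(s)=R(s;0).
$$

The tower property gives $R^\pi(s;N)=\mathbb E^\pi[R(S^N)\mid S^0=s]$. Bellman's equation reads

$$
R(s;N)=\min_x\mathbb E[R(S^1;N-1)\mid S^0=s,\ x^0=x],
$$

and we write $x_N^*(s)$ for the smallest minimizer.

A *budget function* $T$ maps a set $\mathcal H$ of positive integers to the positive integers. For $A\ge1$, a policy $\pi$ *meets $T$ within factor $A$* if

$$
R^\pi(s;T(N))\le A\,R(s;N)\qquad\text{for all }s\in\mathbb S,\ N\in\mathcal H. \tag{A.2}
$$

When $A=1$ we say that $\pi$ *meets* $T$. This is the requirement $V^\pi(s;T(N))\ge V(s;N)$.

Our upper bounds start from the fact that an extra measurement cannot hurt the optimal policy. This is Proposition A.2 in the supplement to Frazier et al. (2009), and we include the short proof.

**Proposition A.1.** *For all $s$, $x$ and $N\ge0$, we have $\mathbb E[R(S^1;N)\mid S^0=s,\ x^0=x]\le R(s;N)$.*

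*Proof.* Ignore the first observation, and make $N$ further measurements and the final selection as would be optimal from $s$. This earns $V(s;N)$ on average. Given $S^1$, it earns at most $V(S^1;N)$. Now use $\mathbb E[U(S^1)]=U(s)$. □

Say that a sequence *contains the countdown from $N$* if $N,N-1,\ldots,1$ is a subsequence of it, not necessarily contiguous. The next result shows that the steps of an optimal policy may be interleaved with other measurements.

**Proposition A.2.** *Let $r_0,\ldots,r_{n-1}$ be fixed positive integers containing the countdown from $N$. If $\pi$ measures $x^*_{r_t}(S^t)$ at each time $t<n$, then $R^\pi(s;n)\le R(s;N)$.*

*Proof.* Fix one occurrence of the countdown, and let $k_t$ be the number of its terms at times $t$ or later. If $t$ belongs to the occurrence, then $r_t=k_t$ and $k_{t+1}=k_t-1$, so Bellman's equation gives $\mathbb E R(S^{t+1};k_{t+1})=\mathbb E R(S^t;k_t)$. Otherwise $k_{t+1}=k_t$, and Proposition A.1 gives the same relation with "$\le$". Finally, $k_0=N$ and $k_n=0$. □

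**Corollary A.3.** *Let $(r(t))_{t\in\mathbb Z}$ be positive integers such that, for each $N\in\mathcal H$, any $T(N)$ consecutive terms contain the countdown from $N$. Then for every $M$ and $\lambda$, a deterministic stationary policy meets $T$.*

*Proof.* Let $\tau(s)=\lfloor\sum_x\lambda_x(\Sigma^{-1})_{xx}\rfloor$. By (A.1), each measurement increases $\tau$ by exactly 1. Measure $x^*_{r(\tau(s))}(s)$ in state $s$, and apply Proposition A.2. □

Thus a stationary policy can read a clock from the posterior. It cannot tell at what reading it was started, so its schedule must be good from every starting point.

### A.2. Priors with a prescribed opportunity cost

For the lower bounds we construct priors under which the opportunity cost is essentially a deterministic function of the set of measured alternatives. Lemma A.4 is a continuity statement, and Lemma A.5 uses it to produce such priors. Proposition A.6 then turns guarantees of the form (A.2) into constraints on a sequence of integers.

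**Lemma A.4.** *Let $Y$ be a standard normal vector and $F$ a Lipschitz function. Let each $\mathcal G_i$ be generated by finitely many variables jointly normal with $Y$. Suppose that $\Gamma_i=\operatorname{Cov}(Y\mid\mathcal G_i)$ converges to an orthogonal projection $\Pi$, and put $\bar Y=(I-\Pi)Y$. Then, in $L^1$,*

$$
\mathbb E[F(Y)\mid\mathcal G_i]-F(\mathbb E[Y\mid\mathcal G_i])\ \longrightarrow\ \mathbb E[F(Y)\mid\bar Y]-F(\bar Y).
$$

*Proof.* Let $\hat Y_i=\mathbb E[Y\mid\mathcal G_i]$. Since $\mathbb E[(Y-\hat Y_i)Y']=\Gamma_i$,

$$
\mathbb E\|\hat Y_i-\bar Y\|^2=\mathbb E\|(Y-\hat Y_i)-\Pi Y\|^2=\operatorname{tr}(\Gamma_i-2\Pi\Gamma_i+\Pi)\to0.
$$

The two conditional expectations of $F(Y)$ are the averages of $F(\hat Y_i+\Gamma_i^{1/2}Z)$ and $F(\bar Y+\Pi Z)$ over an independent standard normal vector $Z$. The claim follows because $\Gamma_i^{1/2}\to\Pi$ and $F$ is Lipschitz. □

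Let $\mathcal E$ be a finite set, whose elements we call *probes*. A function $\rho:2^{\mathcal E}\to[0,\infty)$ is *realizable* if the following holds for every $n$ and $\delta>0$. There are a set of alternatives containing $\mathcal E$, a prior $s^0\in\mathbb S$ and a scale $\kappa>0$ such that, with unit noise and $S^0=s^0$,

$$
\mathbb E^\pi\left|R(S^t)/\kappa-\rho(J^t)\right|\le\delta\qquad\text{for every policy }\pi\text{ and every }t\le n. \tag{A.3}
$$

Here $J^t$ is the set of probes among the first $t$ measurements.

Consider a standard normal vector $X$, linear functions $W_e=w_e'X$ for $e\in\mathcal E$, and a maximum $F=\max_{a\le m}f_a$ of affine functions. For $J\subseteq\mathcal E$, write $W_J=(W_e)_{e\in J}$ and

$$
\rho_J^F=\mathbb E[F(X)\mid W_J]-F(\mathbb E[X\mid W_J]).
$$

**Lemma A.5.** *Suppose that for every $\delta>0$ we can choose $X$, $(w_e)$, $F$ and $\kappa_0>0$ so that $\mathbb E|\rho_J^F/\kappa_0-\rho(J)|\le\delta$ for all $J$. Then $\rho$ is realizable. The construction uses $|\mathcal E|+m$ alternatives.*

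*Proof.* Fix such a choice. Take one alternative for each probe $e$ and one for each affine function $f_a$. For $\epsilon>0$ and independent standard normal variables $\zeta_x$, independent of $X$, set

$$
\theta_e=\epsilon^{-1}W_e-\epsilon^{-2}+\zeta_e,\qquad \theta_a=\epsilon f_a(X)+\epsilon^2\zeta_a.
$$

The variables $\zeta_x$ make the covariance of $\theta$ positive definite.

Draw in advance the first $n$ noisy observations of every alternative. For a deterministic count vector $c$ with $\sum_xc_x\le n$, let $\mathcal G_c$ be generated by the first $c_x$ observations of each $x$. Let $S_c$ be the resulting posterior, and let $J(c)=\{e:c_e>0\}$. We claim that

$$
R(S_c)/\epsilon\to\rho^F_{J(c)}\quad\text{in }L^1\text{ as }\epsilon\to0. \tag{A.4}
$$

Fix one index $a_0$ and let $\Delta=\sum_e(\theta_e-\theta_{a_0})^++\epsilon^2\sum_a|\zeta_a|$. Each $\theta_e-\theta_{a_0}$ is normal with mean $-\epsilon^{-2}+O(\epsilon)$ and standard deviation $O(\epsilon^{-1})$, so $\mathbb E\Delta=O(\epsilon^2)$. We have $|\max_x\theta_x-\epsilon F(X)|\le\Delta$, and Jensen's inequality gives

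$$
\left|\max_x\mathbb E[\theta_x\mid\mathcal G_c]-\epsilon F(\mathbb E[X\mid\mathcal G_c])\right|\le\mathbb E[\Delta\mid\mathcal G_c].
$$

Hence $R(S_c)/\epsilon$ is within $O(\epsilon)$ in $L^1$ of $\mathbb E[F(X)\mid\mathcal G_c]-F(\mathbb E[X\mid\mathcal G_c])$.

The precision matrix of $X$ given $\mathcal G_c$ is

$$
I+\epsilon^{-2}\sum_{e\in J(c)}\frac{w_ew_e'}{1+1/c_e}+P_\epsilon,
$$

where $P_\epsilon$ is positive semidefinite with norm $O(\epsilon^2)$. Dropping $P_\epsilon$ changes the inverse by $O(\epsilon^2)$, since both inverses have norm at most 1. The inverse therefore converges to the projection onto the orthogonal complement of $\{w_e:e\in J(c)\}$. Lemma A.4 proves (A.4).

Under any policy, $S^t=S_c$ for the realized count vector $c$. Therefore

$$
\mathbb E^\pi\left|\frac{R(S^t)}{\epsilon\kappa_0}-\rho(J^t)\right|
\le\frac1{\kappa_0}\sum_c\mathbb E\left|\frac{R(S_c)}{\epsilon}-\rho^F_{J(c)}\right|
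+\sum_J\mathbb E\left|\frac{\rho^F_J}{\kappa_0}-\rho(J)\right|.
$$

Both sums are finite, and neither depends on the policy. Make the second small using the hypothesis, and then make the first small using (A.4). This gives (A.3) with $\kappa=\epsilon\kappa_0$. □

In this construction a probe is almost never the best alternative, but one measurement reveals its $W_e$ almost exactly. Probes matter only through their correlations with the other alternatives.

We now come to the main construction, which we sketch first. The probes are the edges of a graph whose distinguished vertices are numbered by level. The opportunity cost is governed by the highest level joined to level 0 by measured edges. From the current level a policy can advance along a path of any length up to some maximum. Longer paths lead much further, but an incomplete path gains no levels. Keeping up with the optimal policy for budget $N$ then requires completing a route of length at least $N$, and this requirement is renewed at every step.

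**Proposition A.6.** *Fix $n\ge1$, $A\ge1$, and a nonempty finite set $\mathcal W$ of integer triples $(t,t',N)$ with $0\le t<t'\le n$ and $N\ge1$. There are a number $M$ of alternatives and a prior $s^0\in\mathbb S$ with the following property under unit noise. If some policy started at $s^0$ satisfies*

$$
\mathbb E^\pi[R(S^{t'})\mid\mathcal F^t]\le A\,R(S^t;N)\quad\text{almost surely, for all }(t,t',N)\in\mathcal W, \tag{A.5}
$$

*then there are nonnegative integers $d_1,\ldots,d_n$ such that*

*(i) $d_1+\cdots+d_u\le u$ for every $u\le n$;*

*(ii) $\max_{t<u\le t'}d_u\ge N$ for every $(t,t',N)\in\mathcal W$.*

*Proof.* Let $H$ be the largest $N$ appearing in $\mathcal W$. Put $B=n+1$ and $L=(n+1)B^H$. Start with vertices $0,1,\ldots,L$, called *hubs*. For each $1\le k\le H$ and each hub $i$ with $i+B^k\le L$, join $i$ to $i+B^k$ by a path of $k$ edges with its own new interior vertices. Call this path a *link*. Let $\mathcal E$ be the set of edges and $\nu$ the number of vertices, and choose

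$$
Q>(2A+1)\nu|\mathcal W|.
$$

Give each vertex $v$ an independent variable $\xi_v\sim\mathcal N(0,1/p_v)$, where $p_i=Q^i$ at hub $i$ and $p_v=1$ at interior vertices. For each edge $e$, let $W_e$ be the difference of the variables at its endpoints. Define $\rho(J)=\operatorname{Var}(\xi_0\mid W_J)$.

This function is realizable. Take $F=\max_a(2a\xi_0-a^2)$, with $a$ ranging over a finite set of rationals containing 0. As that set increases to $\mathbb Q$, we have $0\le F\uparrow\xi_0^2$. Dominated convergence gives $\rho_J^F\to\rho(J)$ in $L^1$, so Lemma A.5 applies with $\kappa_0=1$. Choose $s^0$ so that (A.3) holds up to time $n+H$ with $\delta=Q^{-L}$.

To evaluate $\rho(J)$, consider the component of hub 0 in the graph with edge set $J$. The $p$-weighted average of the $\xi_v$ over this component is independent of $W_J$, and it differs from $\xi_0$ by a linear function of $W_J$. Hence $\rho(J)=1/\sum_vp_v$, with the sum taken over the component. If $\ell(J)$ is the largest hub in the component, then

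$$
\nu^{-1}Q^{-\ell(J)}\le\rho(J)\le Q^{-\ell(J)}. \tag{A.6}
$$

Write $\ell_t=\ell(J^t)$. This sequence is nondecreasing, and $\ell_t\le nB^H$ for $t\le n$.

Suppose that $\pi$ satisfies (A.5), and fix $(t,t',N)\in\mathcal W$. Let $\pi'$ follow $\pi$ for $t$ steps and then measure the $N$ edges of the link from $\ell_t$ to $\ell_t+B^N$. Then $R(S^t;N)\le\mathbb E^{\pi'}[R(S^{t+N})\mid\mathcal F^t]$. The variable $Z=Q^{\ell_t+B^N}$ is $\mathcal F^t$-measurable and at most $Q^L=1/\delta$. Multiplying (A.5) by $Z/\kappa$, taking expectations and using (A.3) on both sides gives

$$
\mathbb E^\pi[Z\rho(J^{t'})]-1\le A\left(\mathbb E^{\pi'}[Z\rho(J^{t+N})]+1\right)\le2A,
$$

where the last step uses (A.6). If $\ell_{t'}<\ell_t+B^N$, then (A.6) gives $Z\rho(J^{t'})\ge Q/\nu$. By Markov's inequality this event has probability at most $(2A+1)\nu/Q<1/|\mathcal W|$. So there is a sample path on which

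$$
\ell_{t'}\ge\ell_t+B^N\qquad\text{for all }(t,t',N)\in\mathcal W. \tag{A.7}
$$

Fix such a sample path. If $\ell_u=\ell_{u-1}$, set $d_u=0$. Otherwise, take a simple path in $J^u$ from hub 0 to hub $\ell_u$. Interior vertices have degree two, so this path consists of whole links. Let $h$ be the last hub on it that is connected to 0 in $J^{u-1}$. Let $P_u$ be the portion from $h$ to $\ell_u$, and let $d_u$ be its number of edges.

Every link of $P_u$ has an endpoint not connected to 0 in $J^{u-1}$, and has both endpoints connected to 0 in $J^u$. Thus no link belongs to two of the paths $P_u$. Since $P_i\subseteq J^u$ for $i\le u$ and $|J^u|\le u$, we obtain (i).

If the links of $P_u$ have lengths $k_1,k_2,\ldots$, then $h\le\ell_{u-1}$ and $B\ge2$ give

$$
\ell_u-\ell_{u-1}\le\ell_u-h\le\sum_jB^{k_j}\le B^{d_u}.
$$

If (ii) failed for $(t,t',N)$, we would have $\ell_{t'}-\ell_t\le nB^{N-1}<B^N$, contrary to (A.7). □

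Stationarity enters only through the identity $\mathbb E^\pi[R(S^{t'})\mid\mathcal F^t]=R^\pi(S^t;t'-t)$. It shows that a stationary policy satisfying (A.2) satisfies (A.5) for every triple $(t,t+T(N),N)$. For a general policy, (A.2) supplies only the triples with $t=0$. Note also that $s^0$ does not depend on the policy, and that a policy which fails (A.5) does so at states it reaches from $s^0$.

### A.3. Bound for finitely many horizons

For real $C\ge1$, let $T_{C,H}$ be the budget function $N\mapsto\lfloor CN\rfloor$ on $\{1,\ldots,H\}$. Define $C_{\rm st}(H)$ as the infimum of those $C$ such that, for every $M$ and $\lambda$, some stationary policy meets $T_{C,H}$. The policy may depend on $M$, $\lambda$, $C$ and $H$. Define $C_{\rm all}(H)$ in the same way, allowing all policies.

**Theorem 1.** *As $H\to\infty$,*

$$
\log_2H-2\ \le\ C_{\rm st}(H)\ \le\ \log_2H+O(\log\log H).
$$

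*Deterministic policies attain the upper bound. Moreover, if $1\le C\le\log_2H-2$ and $A\ge1$, then there is an $M$ for which, with unit noise, no stationary policy meets $T_{C,H}$ within factor $A$.*

The idea of the lower bound is that each stretch of the sequence $(d_u)$ contains a term of size about $1/C$ times its length. Removing that term leaves two stretches, to which the same reasoning applies. Even splits are the cheapest, and they produce $\log_2H$ generations, each consuming a fraction $1/C$ of all measurements.

*Proof.* Let $n=\lfloor CH\rfloor$. Apply Proposition A.6 to all triples $(t,t+\lfloor CN\rfloor,N)$ with $N\le H$ and $t+\lfloor CN\rfloor\le n$. Suppose that, for the resulting $M$, a stationary policy meets $T_{C,H}$ within factor $A$. We obtain $d_1,\ldots,d_n$ with sum at most $n$ such that, for each $N\le H$, any $\lfloor CN\rfloor$ consecutive terms include one of size at least $N$.

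Define $\phi(y)=\sum_{j\ge0}(y-2^j)^+$. This function is convex, vanishes for $y\le1$, and satisfies

$$
\phi(y)=(y-1)^++2\phi(y/2).
$$

We show by induction on $u\in\{1,\ldots,n+1\}$ that any $u-1$ consecutive terms sum to at least $\phi(u/C)$. This is trivial for $u\le C$. For $u>C$, let $N=\lceil u/C\rceil-1$. Then $1\le N\le H$ and $\lfloor CN\rfloor\le u-1$, so one of the terms is at least $N\ge u/C-1$. Removing it leaves stretches of $u_1-1$ and $u_2-1$ terms, where $u_1,u_2\ge1$ and $u_1+u_2=u$. By induction and convexity, the sum is at least

$$
u/C-1+\phi(u_1/C)+\phi(u_2/C)\ \ge\ u/C-1+2\phi(u/(2C))\ =\ \phi(u/C).
$$

Now take $u=n+1$ and $y=u/C>H$. Then $Cy>n\ge\phi(y)$. With $K=\lfloor\log_2H\rfloor+1$, we have $2^K\le 2H$, and so

$$
C>\frac{\phi(y)}y\ge\sum_{j=0}^{K-1}\left(1-\frac{2^j}H\right)>K-2>\log_2H-2.
$$

This proves the lower bound and the last assertion.

For the upper bound we use Lemma B.1 below. Given $K\ge1$, put $C=K+4+\sum_{i=1}^K1/i$. The lemma provides a sequence in which any $\lfloor CN\rfloor$ consecutive terms contain the countdown from $N$, for every $N<2^{K+1}/C$. Take $K=\lceil\log_2H+\log_2\log_2H\rceil$. Then $C=\log_2H+O(\log\log H)$, and for large $H$ we have $2^{K+1}\ge2H\log_2H>CH$. Corollary A.3 completes the proof. □

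The next result shows that an unknown budget alone costs only a constant. Its upper bound is the usual doubling schedule. Its lower bound combines Proposition A.6 with the usual recurrence from contract scheduling.

**Proposition A.7.** *For every $M$ and $\lambda$, one policy satisfies $V^\pi(s;4N)\ge V(s;N)$ for all $s$ and $N$. Moreover, $C_{\rm all}(H)\to4$ as $H\to\infty$.*

*Proof.* Concatenate the countdowns from $1,2,4,\ldots$. If $2^{k-1}<N\le2^k$, the first $2^{k+1}-1<4N$ terms contain the countdown from $N$. Proposition A.2 gives the first claim.

Now fix $C<4$, and suppose that for every $M$ some policy meets $T_{C,H}$ with unit noise. Apply Proposition A.6 to the triples $(0,\lfloor CN\rfloor,N)$ with $N\le H$. Set $y_0=0$. While $y_{i-1}<H$, let $y_i$ be the first term of $(d_u)$ that exceeds $y_{i-1}$. By (ii), this term exists and has index at most $C(y_{i-1}+1)$. The process stops at some $I$ with $y_I\ge H$, and (i) gives

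$$
y_1+\cdots+y_i\le C(y_{i-1}+1),\qquad 1\le i\le I.
$$

In particular $H\le y_I\le8^I$. It remains to bound $I$ in terms of $C$, and we may assume $I\ge4$.

Let $z_i=y_1+\cdots+y_i-C$, so that $z_i\le C(z_{i-1}-z_{i-2})$ for $i\ge2$. Since $z_2>-1$ and $z_3>2$, the ratios $q_i=z_i/z_{i-1}$ exceed 1 for $i\ge4$, and $q_4\le6$. For $i\ge5$,

$$
q_i\le C(1-1/q_{i-1})\le(C/4)\,q_{i-1}.
$$

Thus $1<6(C/4)^{I-4}$, which bounds $I$ and hence $H$. □

### A.4. Myopic optimality and unbounded horizons

Theorem 1 treats all horizons up to $H$ alike. A stationary policy may instead favor some horizons over others, and the next theorem limits this trade-off.

**Theorem 2.** *(a) Let $T$ be a budget function on $\mathcal H$ and let $A\ge1$. If for every $M$, with unit noise, some stationary policy meets $T$ within factor $A$, then*

$$
\sum_{N\in\mathcal H}\frac1{T(N)}\le1.
$$

*(b) Let $T$ be a nondecreasing budget function on all positive integers with $\sum_N1/T(N)<\infty$. There is an $N_0$, depending only on $T$, such that for every $M$ and $\lambda$ a deterministic stationary policy meets $T$ on $\{N:N\ge N_0\}$.*

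*Proof.* (a) We may assume that $\mathcal H$ is finite and nonempty. Let $n$ be a common multiple of the numbers $T(N)$. Apply Proposition A.6 to the triples $(jT(N),(j+1)T(N),N)$ with $N\in\mathcal H$ and $0\le j<n/T(N)$. By (ii), at least $n/T(N)$ terms of $(d_u)$ are $N$ or larger. By (i),

$$
n\ge\sum_ud_u=\sum_{N\ge1}|\{u:d_u\ge N\}|\ge\sum_{N\in\mathcal H}\frac n{T(N)}.
$$

(b) By Cauchy's condensation test, there is a $k_0$ with $\sum_{k\ge k_0}2^{k+3}/T(2^k)\le1$. For $k\ge k_0$, let $p_k$ be the largest power of two not exceeding $T(2^k)/2^{k+2}$. Then $\sum_k1/p_k\le1$.

Choose pairwise disjoint residue classes, one modulo each $p_k$, proceeding in nondecreasing order of $p_k$. This is possible because the classes already chosen are unions of classes modulo the current $p_k$ and have total density less than 1. Along the class for $k$, write $2^{k+1},\ldots,1$ repeatedly. Write 1 at every unused integer.

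Any $T(2^k)$ consecutive integers include $2^{k+2}$ successive members of the class for $k$, and hence a full countdown from $2^{k+1}$. Since $T$ is nondecreasing, this covers every $N$ with $2^k\le N<2^{k+1}$. Apply Corollary A.3 with $N_0=2^{k_0}$. □

For example, for every $\eta>0$ and all large $N$, a stationary policy can match $N$ optimal measurements with $\lceil N\log N(\log\log N)^{1+\eta}\rceil$ of its own, uniformly in $M$. With $\eta=0$ this is impossible.

Part (a) also quantifies the cost of myopic optimality. The KG policy has $T(1)=1$, which leaves no room in the sum for any other horizon. So for any $N\ge2$, any $n$ and any $A$, there are $M$ and $s$ with $R^{KG}(s;n)>A\,R(s;N)$, whatever stationary rule is used to break ties.

### A.5. Bound for a fraction of the value of information

The prior in Proposition A.6 has very many alternatives, and it distinguishes policies through opportunity costs that shrink extremely fast. We now show that a nearly logarithmic loss remains without these two features. Define the value of information collected by $\pi$, and by the optimal policy, as

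$$
G^\pi(s;N)=V^\pi(s;N)-\max_x\mu_x=R(s)-R^\pi(s;N),\qquad G(s;N)=R(s)-R(s;N).
$$

We will ask only for a fraction $\alpha$ of $G(s;N)$.

The example is built from *tasks*. These are disjoint nonempty sets of probes, and task $i$ has a value $v_i>0$. A task is *finished* in $J$ if it is contained in $J$.

**Lemma A.8.** *Suppose that there are $m$ tasks, and let $\rho(J)$ be the total value of those not finished in $J$. Then $\rho$ is realizable using $|\mathcal E|+m+1$ alternatives.*

*Proof.* Give each task $i$ an independent standard normal variable $Y_i$. If the task has $p$ probes, set

$$
W_l=Y_i\mathbf 1_{\{l=1\}}+\sigma(\xi_l-\xi_{l-1}),\qquad 1\le l\le p,
$$

where $\xi_0=\xi_p=0$ and $\xi_1,\ldots,\xi_{p-1}$ are new independent standard normal variables. A probe belonging to no task has $W_e=0$.

The $p$ variables of the task sum to $Y_i$. If $W_l$ is omitted, the rest carry the same information as $(Y_i+\sigma\xi_j)_{1\le j<l}$ together with $(\xi_j)_{l\le j<p}$. The conditional variance of $Y_i$ is then at least $1/(1+p/\sigma^2)$. So as $\sigma\to\infty$, the diagonal matrix $\operatorname{Cov}(Y\mid W_J)$ tends to the projection onto the unfinished coordinates.

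For $z>0$, let $F(Y)=\max\{0,\max_iv_i(Y_i-z)\}$. By Lemma A.4, as $\sigma\to\infty$ the variable $\rho_J^F$ converges in $L^1$ to

$$
\tilde\rho_J=\mathbb E[F(Y)\mid\bar Y]-F(\bar Y),
$$

where $\bar Y$ is $Y$ with its unfinished coordinates set to zero.

Put $\kappa_0=\mathbb E(Y_1-z)^+$ and $\beta=\mathbb P\{Y_1\le z\}$. Bounding a maximum by a sum gives $0\le\tilde\rho_J\le\kappa_0\rho(J)$. With probability at least $\beta^m$, no finished coordinate exceeds $z$. In that case, the outcomes in which exactly one unfinished coordinate exceeds $z$ give $\tilde\rho_J\ge\beta^m\kappa_0\rho(J)$. Hence

$$
\mathbb E|\tilde\rho_J/\kappa_0-\rho(J)|\le(1-\beta^{2m})\rho(J).
$$

Take $z$ large, then $\sigma$ large, and apply Lemma A.5. □

**Theorem 3.** *Let $0<\alpha\le1$ and let $C$ be a positive integer. Put $K=\lfloor8C/\alpha\rfloor+1$ and $H=(2C)^{K-1}$. Suppose that $M>6KCH$ and that the noise is unit. Then for every stationary policy $\pi$ there are $s\in\mathbb S$ and $N\le H$ with*

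$$
G^\pi(s;CN)<\alpha\,G(s;N).
$$

*In particular, there is an absolute constant $c_0>0$ such that, for large $M$, this conclusion holds whenever $C\le c_0\,\alpha\log M/\log\log M$.*

The proof uses tasks of $K$ different sizes, with larger tasks worth far more. Each size should claim a fraction of order $\alpha/C$ of the measurements. The complication is that a policy might meet its short-horizon obligations by keeping a large task nearly finished. We handle this by charging each obligation to the largest size that has a task sufficiently close to completion.

*Proof.* Let $n=2CH$ and $D=4n/\alpha$. For $0\le k<K$, class $k$ consists of $n/N_k+1$ tasks, each with $N_k=(2C)^k$ probes and value $D^k$. Every class has an unfinished task at every time up to $n$. There are at most $3KCH$ probes in tasks, and no more tasks than such probes. After adding probes that belong to no task, Lemma A.8 gives a prior on exactly $M$ alternatives for which (A.3) holds up to time $n$ with $\delta=\alpha/(16K)$.

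Suppose that a stationary $\pi$ satisfies $G^\pi(s;CN)\ge\alpha G(s;N)$ for all $s$ and all $N\le H$, and run it from this prior. For $k\le j<K$, put

$$
N_{kj}=C^{j-k}N_k=2^{k-j}N_j\le H.
$$

Fix $0\le t<CH$ and a class $k$. Let $\Omega_j$ be the event that $j$ is the largest index in $\{k,\ldots,K-1\}$ for which some unfinished class-$j$ task lacks at most $N_{kj}$ probes at time $t$. The index $k$ always qualifies, so these $\mathcal F^t$-measurable events form a partition.

On $\Omega_j$, a class-$j$ task can be finished with $N_{kj}$ more measurements. Applying (A.3) to the policy that follows $\pi$ until time $t$ and then does so, we get

$$
\mathbb E[\mathbf 1_{\Omega_j}G(S^t;N_{kj})]/\kappa\ge D^j\,\mathbb P(\Omega_j)-2\delta. \tag{A.8}
$$

Also on $\Omega_j$, every unfinished task of a class $j'>j$ lacks more than $N_{kj'}\ge CN_{kj}$ probes. None of these can be finished in the next $CN_{kj}$ measurements. The tasks of lower classes finished during those measurements have total value at most $nD^{j-1}$. Let $g_{tkj}$ be the number of class-$j$ tasks that $\pi$ finishes during them. Stationarity and (A.3) give

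$$
\mathbb E[\mathbf 1_{\Omega_j}G^\pi(S^t;CN_{kj})]/\kappa\le D^j\,\mathbb Eg_{tkj}+nD^{j-1}\mathbb P(\Omega_j)+2\delta. \tag{A.9}
$$

Combining (A.8) and (A.9) with the assumed guarantee yields $(\alpha-n/D)\mathbb P(\Omega_j)\le\mathbb Eg_{tkj}+4\delta$. Summing over $j$,

$$
\sum_{j\ge k}\mathbb Eg_{tkj}\ge\alpha-n/D-4K\delta=\alpha/2. \tag{A.10}
$$

Let $b_j$ be the number of class-$j$ tasks finished by time $n$. The tasks are disjoint, so $\sum_jN_jb_j\le n$. Each completion is counted in $g_{tkj}$ for at most $CN_{kj}$ values of $t$. Summing (A.10) over $t$ and $k$ therefore gives

$$
\frac{\alpha KCH}2\le C\sum_jN_j\,\mathbb Eb_j\sum_{k\le j}2^{k-j}\le2Cn=4C^2H.
$$

Thus $K\le8C/\alpha$, a contradiction. The last assertion of the theorem follows from $\log(6KCH)=O((C/\alpha)\log(2C))$. □

For fixed $\alpha<1$, Theorems 1 and 3 place the best stationary factor for horizons up to $H$ between order $\log H/\log\log H$ and order $\log H$. We do not close this gap. Both of our examples use correlations and widely differing prior variances, and we make no lower-bound claim for independent priors.

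## B. Discussion of Algorithm 1

The upper bound in Theorem 1 used a sequence that contains all short countdowns in every window of the appropriate length. Algorithm 1 constructs it. The residue classes in the proof of Theorem 2 would lose a constant factor, because they repeat the small numbers separately for each scale. Algorithm 1 lets long countdowns share their final terms with short ones. It builds the sequence in reverse and gives priority to the entries that recur most often, as in the rate-monotonic scheduling of Liu and Layland (1973).

---

**Algorithm 1** Construct the sequence $r$

**Require:** An integer $K\ge1$.

**Ensure:** For each positive integer $N<2^{K+1}/C$, any $\lfloor CN\rfloor$ consecutive terms of $r$ contain the countdown from $N$.

1. Set $h\leftarrow\sum_{i=1}^K1/i$ and $C\leftarrow K+h+4$.
2. For $0\le k\le K$, set $c_k\leftarrow C(K+1-k)/(K+2-k)$ and $m_k\leftarrow\lceil2^k/c_k\rceil$.
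3. Create empty cells $q[0],\ldots,q[2^K-1]$.
4. For $k=0,\ldots,K-1$ in turn, and for each multiple $a$ of $2^k$ in $[0,2^K)$, write $m_k,\ldots,m_{k+1}-1$ in order in the leftmost empty cells among $q[a],\ldots,q[a+2^k-1]$.
5. Write 1 in each remaining cell, and set $r(t)\leftarrow q[(-t)\bmod2^K]$ for $t\in\mathbb Z$.

---

**Lemma B.1.** *Step 4 always has enough empty cells, and the output of Algorithm 1 has the stated property.*

*Proof.* The numbers $c_k$ decrease to $c_K=C/2\ge3$, so $1=m_0\le m_1\le\cdots\le m_K$. Call the possibly empty list $m_k,\ldots,m_{k+1}-1$ *block $k$*. Before stage $k$, the filled fraction of each interval considered at that stage is

$$
L_k=\sum_{j<k}(m_{j+1}-m_j)2^{-j}=\sum_{j=1}^k(m_j-1)2^{-j}+(m_k-1)2^{-k},
$$

where the second equality is summation by parts. We also have

$$
(m_j-1)2^{-j}\le\frac1{c_j}=\frac1C\left(1+\frac1{K+1-j}\right)\le\frac2C.
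$$

It follows that, for $0\le k\le K$,

$$
L_k\le\frac{k+h+2}C=1-\frac{K+2-k}C. \tag{B.1}
$$

In particular $L_{k+1}<1$ for every $k<K$, so each block fits.

Extend $q$ periodically to $\mathbb Z$. Let $N<2^{K+1}/C$. Then $N<m_K$, so $N$ belongs to some block $k$. Fix a multiple $a$ of $2^k$, and consider the copies of blocks $0,\ldots,k$ written in intervals that begin at $a$. When an entry of one of these copies is written, all cells from $a$ up to that entry are filled. Later entries therefore lie further to the right, and $1,2,\ldots,N$ appear in this order from $a$ onward.

Suppose that this copy of $N$ occupies cell $a+u-1$. The number $u$ does not depend on $a$. When $N$ is written, the $u$ cells starting at $a$ are all filled. They hold $N-m_k+1$ entries of block $k$, and at most $(m_{j+1}-m_j)\lceil u2^{-j}\rceil$ entries of each block $j<k$. Hence

$$
u\le(N-m_k+1)+L_ku+(m_k-1)=N+L_ku.
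$$

By (B.1), $u\le CN/(K+2-k)$. Also $2^k\le c_km_k\le c_kN$.

Any $2^k-1+u$ consecutive integers include $a,\ldots,a+u-1$ for some multiple $a$ of $2^k$, and

$$
2^k-1+u\le N\left(c_k+\frac C{K+2-k}\right)=CN.
$$

So any $\lfloor CN\rfloor$ consecutive terms of $q$ contain $1,\ldots,N$ as a subsequence. The reversal in Step 5 turns this into the countdown from $N$. □

The sequence $r$ does not depend on the alternatives or on the prior. The policy that Corollary A.3 builds from it does use the optimal decision rules $x_N^*$, so it shows what stationarity permits without providing an efficient procedure.

## References

Astudillo, R., D. R. Jiang, M. Balandat, E. Bakshy, P. I. Frazier. 2021. Multi-step budgeted Bayesian optimization with unknown evaluation costs. arXiv:2111.06537.

Daniely, A., A. Gonen, S. Shalev-Shwartz. 2015. Strongly adaptive online learning. *Proc. 32nd Internat. Conf. on Machine Learning*.

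de Bruijn, N. G., P. Erdős. 1949. Sequences of points on a circle. *Nederl. Akad. Wetensch. Proc.* **52** 14–17.

Frazier, P. I., W. B. Powell. 2010. Paradoxes in learning and the marginal value of information. *Decision Analysis* **7** 378–403.

Frazier, P., W. Powell, S. Dayanik. 2009. The knowledge-gradient policy for correlated normal beliefs. *INFORMS J. on Computing* **21** 599–613, with online supplement.

Holte, R., A. Mok, L. Rosier, I. Tulchinsky, D. Varvel. 1989. The pinwheel: A real-time scheduling problem. *Proc. 22nd Hawaii Internat. Conf. on System Sciences*.

Komiyama, J., K. Jang, J. Honda. 2025. Rate-optimal design for anytime best arm identification. arXiv:2510.23199.

Li, Y., S. Gao. 2022. On the finite-time performance of the knowledge gradient algorithm. arXiv:2206.06847.

Liu, C. L., J. W. Layland. 1973. Scheduling algorithms for multiprogramming in a hard-real-time environment. *J. ACM* **20** 46–61.

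Luby, M., A. Sinclair, D. Zuckerman. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* **47** 173–180.

Russell, S. J., S. Zilberstein. 1991. Composing real-time systems. *Proc. 12th Internat. Joint Conf. on Artificial Intelligence*.

Ryzhov, I. O. 2016. On the convergence rates of expected improvement methods. *Operations Research* **64** 1515–1528.

Wang, Y., W. B. Powell. 2018. Finite-time analysis for the knowledge-gradient policy. *SIAM J. on Control and Optimization* **56** 1105–1129.

Zilberstein, S., F. Charpillet, P. Chassaing. 2003. Optimal sequencing of contract algorithms. *Annals of Mathematics and Artificial Intelligence* **39** 1–18.
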